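# NOISE LEVEL-FREE CHOICE OF INFINITELY MANY REGULARIZATION PARAMETERS FOR LINEAR ILL-POSED PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear ill-posed problems with deterministic noise of unknown size are regularized with a separate parameter for each singular or wavelet coefficient. The parameters are taken as large as possible subject to a noise condition on the residual, given by a known monotone sublinear contraction. If the noise satisfies this condition, a coefficientwise oracle inequality holds for every exact solution. Under a two-sided version of the condition, the error is within a constant factor of the ideal error, the least sum of approximation error and propagated data error over all diagonal filters. For noise classes generated by a convex cone of profiles, we characterize when any method can achieve this, and we show that a coefficientwise bound forces a noise condition of our form. For finitely smoothing operators on the torus and a localized Muckenhoupt condition with known constant, the rule attains the minimax rates on Besov classes with $p<2$ under $L^r$-noise, $r>2$, apart from a critical case. Tikhonov regularization, Landweber iteration and spectral cutoff miss these rates even with the best parameter.

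**Key words.** regularization, heuristic parameter choice rule, noise condition, oracle inequality, spatial adaptation

**AMS subject classifications.** 65J20, 47A52, 65T60

## 1. Introduction

Let $Ax=y$ be a linear ill-posed equation with solution $x^\dagger$ and data $y_\delta=y+e$. By the Bakushinskii veto [3], a method that is not told the size of $e$ cannot converge for all noise. Kindermann and Neubauer [15, 19] showed that convergence is restored by conditions on the shape of the noise. The basic one is the Muckenhoupt-type inequality

$$
t\int_{(t,\infty)}\lambda^{-1}\,d\|F_\lambda e\|^2\le \nu\int_{(0,t]}d\|F_\lambda e\|^2,\qquad 0<t\le\|A\|^2, \tag{1.1}
$$

where $F_\lambda$ is the spectral family of $AA^*$.

Kindermann [14] identified the abstract mechanism: a subadditive functional must bound the propagated data error from above. Minimizing such a functional over the parameter $\alpha$ of a spectral method $R_\alpha$ generally yields suboptimal rate estimates. Under further hypotheses, including a decay condition on $x^\dagger$, the error is at most a multiple of

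$$
\inf_{\alpha>0}\big(\|R_\alpha y-x^\dagger\|+\|R_\alpha e\|\big); \tag{1.2}
$$

see [14, Theorem 3.13]. Later work treats other functionals [17], linear functionals of the solution and random noise [16], and local minimizers [21]. For white noise, see [4, 12].

All these results select one number. The discussion in [14] regards the noise condition as a substitute for knowing the noise level, and we ask how much information it can replace. If the size of every noise coefficient were known, each coefficient could be regularized separately. Let $\xi_i$ be the coefficients of $x^\dagger$ and $n_i$ those of the formally inverted noise. The benchmark is then the *ideal error*

$$
\Big(\sum_i\min(|\xi_i|,|n_i|)^2\Big)^{1/2}, \tag{1.3}
$$

which can be of smaller order than (1.2). To reach it, one must do without infinitely many noise levels, with a single observation for each. Direct minimization does not help. With one parameter per singular value, the quasi-optimality and Hanke–Raus functionals decouple, and their minimizers no longer depend on the data.

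We show that (1.3) can be reached by using the noise condition itself as the rule: *take the largest parameters for which the residual satisfies the noise condition.* The main results are an oracle inequality for this rule, valid for every $x^\dagger$ (Theorem 3.1), and a converse for noise classes generated by convex cones (Theorem 3.4). To our knowledge, no such results were available for deterministic noise of unknown size.

Several ingredients have precedents. The benchmark (1.3) is the deterministic form of the ideal risk of Donoho and Johnstone [8]. Donoho [6] analyzed soft thresholding under a known deterministic noise bound, and [1, 7, 9] treat thresholding for inverse problems. Unknown thresholds have been estimated level by level for stationary noise [13], and a single threshold has been computed recursively from the residual [2]. Our iteration resembles that recursion and the peak clipping of [22]. Parameter choice by tests on the residual occurs in [5, 11]. For noise-blind recovery under the assumptions of compressed sensing, see [20].

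Section 2 defines the rule, and Section 3 contains the abstract theorems. In Section 4 we construct noise functionals for singular systems and for trees. Section 5 applies them to condition (1.1), to spatially inhomogeneous solutions, and to random noise. Section 6 discusses the scope of the results.

## 2. Multiparameter rules without noise level

Let $A:X\to Y$ be a bounded injective operator between real Hilbert spaces. For noninjective $A$, replace $X$ by $N(A)^\perp$.

**Definition 2.1.** A *coordinate system* for $A$ is a countable family of bounded linear maps $B_i:Y\to H_i$, $i\in I$, into Hilbert spaces, such that $Tx:=(B_iAx)_{i\in I}$ defines an isomorphism from $X$ onto the Hilbert sum $\mathcal H=\bigoplus_iH_i$.

We put $By=(B_iy)_i$ and write throughout

$$
\xi=Tx^\dagger,\qquad n=Be,\qquad z=By_\delta=\xi+n .
$$

In general $n\notin\mathcal H$. By $|z|$ we mean the sequence of the norms of the $z_i$. Inequalities, products, powers and minima of sequences are taken entrywise. The $\ell^2$-norm $\|\cdot\|$ of a sequence may be infinite.

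If $A$ is compact with singular values $\sigma_i$ and left singular vectors $\chi_i$, then $B_iy=\sigma_i^{-1}(y,\chi_i)$ is a coordinate system with unitary $T$. Other examples appear in Section 5.

For a parameter sequence $\beta\in[0,1]^I$, the regularized solution is

$$
R_\beta y_\delta=T^{-1}\big((1-\beta)z\big),
$$

provided that $(1-\beta)z\in\mathcal H$. Its residual has the coordinates $B(y_\delta-AR_\beta y_\delta)=\beta z$. In a singular system, the substitution $\beta_i=\alpha_i/(\alpha_i+\sigma_i^2)$ gives Tikhonov regularization with individual parameters $\alpha_i\in[0,\infty]$.

The ideal error is the analogue of (1.2) for this family, since

$$
\|\min(|\xi|,|n|)\|\le\inf_{\beta\in\mathbb R^I}\big(\|\beta\xi\|+\|(1-\beta)n\|\big)\le\sqrt2\,\|\min(|\xi|,|n|)\|. \tag{2.1}
$$

The first inequality follows from $|\beta|+|1-\beta|\ge1$. For the second, let $\beta$ be the indicator of $\{|\xi|\le|n|\}$.

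We use a sequence-valued version of the subadditive functionals of [14].

**Assumption 2.2.** The *noise functional* $\Psi:[0,\infty)^I\to[0,\infty]^I$ has the following properties.

- **A1.** If $u\le v$, then $\Psi u\le\Psi v$.
- **A2.** $\Psi(u+v)\le\Psi u+\Psi v$, and $\Psi(tu)=t\Psi u$ for $t>0$.
- **A3.** There is a $q<1$ such that $\|\Psi u\|\le q\|u\|$ for all nonnegative $u\in\ell^2$.

**Condition 2.3 (Noise condition).** $|n|\le\Psi|n|$.

This is a coefficientwise counterpart of [14, Condition 3.10]. It is invariant under scaling. By A3, no nonzero element of $R(A)$ satisfies it. In our examples it says that every noise coefficient is accompanied by enough noise at higher frequencies.

Call $\beta\in[0,1]^I$ *admissible* if its residual satisfies the noise condition, that is, $\beta|z|\le\Psi(\beta|z|)$. The sequence $\beta=0$ is admissible. We define

$$
\beta^*:=\sup\{\beta:\ \beta\text{ is admissible}\},\qquad \xi^*:=(1-\beta^*)z,\qquad x^*:=T^{-1}\xi^*, \tag{2.2}
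$$

with $x^*:=0$ if $\xi^*\notin\mathcal H$. Every admissible $\beta$ satisfies $\beta|z|\le\Psi(\beta^*|z|)$ by A1, so $\beta^*$ is itself admissible. It depends only on $z$ and $\Psi$, and it does not change when the data are rescaled.

## 3. Oracle inequalities and their converse

### 3.1. Abstract oracle inequality

The main estimate allows violations of the noise condition. They are measured by the *defect*

$$
D:=(|n|-\Psi|n|)_+ .
$$

**Theorem 3.1 (Oracle inequality).** *Let Assumption 2.2 hold, let $x^\dagger\in X$ be arbitrary, and suppose that $D\in\ell^2$. Then $\xi^*\in\mathcal H$, and*

$$
|\xi^*-\xi|\le\sum_{l=0}^\infty\Psi^lf,\qquad f:=\min(|\xi|,2\Psi|n|)+D. \tag{3.1}
$$

*Consequently,*

$$
\|\xi^*-\xi\|\le\frac{1}{1-q}\Big(\|\min(|\xi|,2\Psi|n|)\|+\|D\|\Big). \tag{3.2}
$$

*In particular, if $|n|\le\Psi|n|\le C|n|$ with $C\ge1$, then*

$$
\|\xi^*-\xi\|\le\frac{2C}{1-q}\,\|\min(|\xi|,|n|)\|. \tag{3.3}
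$$

*Proof.* For $t\in[0,\infty]^I$, let $\Pi_t$ project the $i$th entry of a sequence onto the closed ball of radius $t_i$ about $0$ in $H_i$. Define

$$
\eta^0=z,\qquad \eta^{k+1}=\Pi_{\Psi|\eta^k|}\,z, \tag{3.4}
$$

and put $v^k=|\eta^k|$, $\varepsilon^k=|n-\eta^k|$ and $\tau=\Psi|n|$. Then $v^{k+1}=\min(|z|,\Psi v^k)$ and $\varepsilon^0=|\xi|$.

Since $\big||n|-v^k\big|\le\varepsilon^k$, properties A1 and A2 give

$$
\Psi v^k\le\tau+\Psi\varepsilon^k,\qquad \tau\le\Psi v^k+\Psi\varepsilon^k .
$$

The entries of $\Pi_\tau z$ and $\eta^{k+1}$ are nonnegative multiples of those of $z$. Hence

$$
|\Pi_\tau z-\eta^{k+1}|=\big|\min(|z|,\tau)-\min(|z|,\Psi v^k)\big|\le\Psi\varepsilon^k .
$$

A projection onto a ball is nonexpansive and takes values in that ball, so

$$
|\Pi_\tau n-\Pi_\tau z|\le\min(|\xi|,2\tau).
$$

Finally, $|n-\Pi_\tau n|=D$. Adding the three estimates gives $\varepsilon^{k+1}\le f+\Psi\varepsilon^k$. As $f\in\ell^2$, induction yields

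$$
\varepsilon^k\le\sum_{l<k}\Psi^lf+\Psi^k|\xi|\in\ell^2. \tag{3.5}
$$

It remains to identify the limit of (3.4). By A1, the $v^k$ decrease to some $v$. We have $v^0-v^1\le\varepsilon^0+\varepsilon^1\in\ell^2$ and

$$
0\le v^k-v^{k+1}\le\Psi(v^{k-1}-v^k).
$$

Thus $\|v^k-v\|=O(q^k)$. Letting $k\to\infty$ in

$$
v\le v^{k+1}\le\Psi v+\Psi(v^k-v)
$$

shows that $v\le\Psi v$. Since $v\le|z|$, it follows that $v\le\beta^*|z|$. Conversely, admissibility of $\beta^*$ and A1 give $\beta^*|z|\le v^k$ for all $k$, by induction.

Therefore $\eta^k\to\beta^*z$ and $\varepsilon^k\to|n-\beta^*z|=|\xi^*-\xi|$ entrywise. Passing to the limit in (3.5) proves (3.1). The other assertions follow from A3. □

Dominated convergence in (3.2) gives convergence without a source condition.

**Corollary 3.2.** *Let Assumption 2.2 hold and fix $x^\dagger$. Along any sequence of noise vectors with $\|D\|\to0$ and $\Psi|n|\to0$ entrywise, $x^*\to x^\dagger$.*

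The leading term of (3.2) is unavoidable whenever the noise condition holds with a margin.

**Proposition 3.3.** *Let Assumption 2.2 hold, let $2|n|\le\Psi|n|$, and put $\omega=\min(|\xi|,\Psi|n|)$. The same data arise from a second solution and noise, with coordinates $\xi',n'$, such that $n'$ satisfies Condition 2.3 and*

$$
|\xi'-\xi|=\tfrac12\omega,\qquad |\xi'|\le\tfrac32|\xi|,\qquad \|\min(|\xi'|,\Psi|n'|)\|\le2\|\omega\| .
$$

*Every method therefore has an error of at least $\|\omega\|/4$ in $\mathcal H$ for one of the two solutions.*

*Proof.* Choose $h\in\mathcal H$ with $|h|=\omega/2$ and $|n+h|=|n|+|h|$. Take the solution $x^\dagger-T^{-1}h$ and the noise $e+AT^{-1}h$. Then $|n'|\le\Psi|n|\le\Psi|n'|$, and

$$
\min(|\xi'|,\Psi|n'|)\le\tfrac32\omega+\tfrac12\Psi\omega. \qquad\square
$$

### 3.2. Abstract converse

We now start from a noise class and admit every map $\mathcal R:Y\to X$ as a method. Let $\mathcal W\subset\{|Be|:e\in Y\}$ be a convex cone containing $0$. We call its elements *profiles* and set

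$$
\mathcal N(\mathcal W)=\{e\in Y:\ w\le|Be|\le2w\text{ for some }w\in\mathcal W\}.
$$

Thus the noise follows an unknown profile up to a factor of two, and its signs are arbitrary. Matrices below are indexed by $I\times I$ and have nonnegative entries.

**Theorem 3.4 (Characterization).** *Statements (a) and (b) are equivalent.*

*(a) There are a map $\mathcal R$ and a constant $C$ such that, for all $x^\dagger\in X$ and $e\in\mathcal N(\mathcal W)$,*

$$
\|T\mathcal R(y_\delta)-\xi\|\le C\,\|\min(|\xi|,|n|)\| .
$$

*(b) There is a $K\ge1$ such that*

$$
\|(w-Kw')_+\|\le\tfrac12\|(w-w')_+\|\qquad\text{for all }w,w'\in\mathcal W. \tag{3.6}
$$

*Likewise, statements (c) and (d) are equivalent.*

*(c) There are a map $\mathcal R$ and a matrix $\Gamma$ with bounded column sums such that, for all $x^\dagger\in X$ and $e\in\mathcal N(\mathcal W)$,*

$$
|T\mathcal R(y_\delta)-\xi|^2\le\Gamma\big(\min(|\xi|,|n|)^2\big).
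$$

*(d) There are a functional $\Psi$ satisfying A1 and A2, a matrix $\Gamma'$ with column sums at most $1/4$, and a constant $C\ge1$ such that*

$$
(\Psi u)^2\le\Gamma'(u^2)\quad(0\le u\in\ell^2),\qquad |n|\le\Psi|n|\le C|n|\quad(e\in\mathcal N(\mathcal W)).
$$

*If (d) holds, then the rule (2.2) satisfies (a) and (c).*

*Proof.* We first derive a consequence of (a) and of (c). Let $w,w'\in\mathcal W$ with $h=(w-w')_+\in\ell^2$. For $t\ge2$, put $S_t=\{w>tw'\}$. On this set $w\le2h$.

Choose $e$ with $|n|=w+tw'$. Then $e\in\mathcal N(\mathcal W)$. Taking $x^\dagger=0$ in (a) or (c) shows that $\mathcal R(e)=0$.

The data $e$ have a second explanation. Define $\xi'=\frac{w}{w+tw'}\,n$ on $S_t$ and $\xi'=0$ elsewhere. Then $|\xi'|=w\mathbf 1_{S_t}\in\ell^2$. The noise $e'=e-AT^{-1}\xi'$ satisfies $|Be'|=tw'$ on $S_t$ and $tw'\le|Be'|\le2tw'$ elsewhere. Hence $e'\in\mathcal N(\mathcal W)$. Applied to this explanation, (a) and (c) give, respectively,

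$$
\|w\mathbf 1_{S_t}\|^2\le C^2\|tw'\mathbf 1_{S_t}\|^2,\qquad w^2\mathbf 1_{S_t}\le\Gamma\big((tw')^2\mathbf 1_{S_t}\big).
$$

Sum these inequalities over $t=2,4,\dots,2^L$. The sets $S_t$ decrease with $t$, and a geometric series gives

$$
\sum_{k=1}^L(2^kw')^2\mathbf 1_{S_{2^k}}\le\tfrac43w^2\mathbf 1_{S_2}\le\tfrac{16}3h^2 .
$$

We obtain, respectively,

$$
\|(w-2^Lw')_+\|^2\le\frac{16C^2}{3L}\|h\|^2,\qquad (w-2^Lw')_+^2\le\frac{16}{3L}\Gamma(h^2). \tag{3.7}
$$

*(a) implies (b).* Take $L\ge64C^2/3$ and $K=2^L$ in (3.7). If $h\notin\ell^2$, there is nothing to prove.

*(b) implies (a).* Consider two explanations $\xi+n=\xi'+n'$ of the same data, with profiles $w$ and $w'$. Put

$$
\Delta=|\xi-\xi'|=|n-n'|\in\ell^2,\qquad \omega=\min(|\xi|,|n|),\qquad \omega'=\min(|\xi'|,|n'|).
$$

We have $w\le2w'+\Delta$. Three applications of (3.6) show that $g=(w-2K^3w')_+$ satisfies $\|g\|\le\|\Delta\|/8$. Moreover, $|n|\le4K^3|n'|+2g$. By symmetry, $|n'|\le4K^3|n|+2g'$ for some $g'\ge0$ with $\|g'\|\le\|\Delta\|/8$.

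At indices where $\omega=|\xi|$ and $\omega'=|\xi'|$, we have $\Delta\le\omega+\omega'$. At every other index, $\omega=|n|$ or $\omega'=|n'|$, and we use $\Delta\le|n|+|n'|$. In all cases

$$
\Delta\le(4K^3+1)(\omega+\omega')+2g+2g' .
$$

Taking norms and absorbing the last two terms yields

$$
\|\xi-\xi'\|\le(8K^3+2)\big(\|\omega\|+\|\omega'\|\big). \tag{3.8}
$$

For data that have an explanation, consider the infimum of $\|\omega'\|$ over all their explanations. If it is positive, let $\mathcal R$ return the solution of one that comes within a factor of two of the infimum. If it is zero, the solutions along a minimizing sequence form a Cauchy sequence by (3.8), and we let $\mathcal R$ return their limit. In both cases (3.8) gives (a) with $C=3(8K^3+2)$.

*(c) implies (d).* Choose $L$ so large that $\Gamma'=\frac{64}{3L}\Gamma$ has column sums at most $1/4$. Define

$$
(\Psi u)_i=\inf\Big\{2^{L+1}w'_i+\big(\Gamma'(h^2)\big)_i^{1/2}:\ w'\in\mathcal W,\ 0\le h\in\ell^2,\ u\le w'+h\Big\},
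$$

with $\inf\emptyset=\infty$. This functional is monotone and homogeneous. It is subadditive by Minkowski's inequality and because $\mathcal W$ is closed under addition. For $u\in\ell^2$, the choice $w'=0$, $h=u$ gives $(\Psi u)^2\le\Gamma'(u^2)$.

Let $w\in\mathcal W$. The second inequality in (3.7) gives $\Psi w\ge2w$, and the choice $w'=w$, $h=0$ gives $\Psi w\le2^{L+1}w$. Thus $w\le|n|\le2w$ implies $|n|\le\Psi|n|\le2^{L+2}|n|$.

*(d) implies (c).* Assumption 2.2 holds with $q=1/2$, and $(\Psi^lf)^2\le(\Gamma')^l(f^2)$. By (3.1) and the Cauchy–Schwarz inequality,

$$
|\xi^*-\xi|^2\le2\sum_{l\ge0}2^l(\Gamma')^l(f^2),\qquad f\le2C\min(|\xi|,|n|).
$$

The matrix $2\sum_l2^l(\Gamma')^l$ has column sums at most $4$. This proves (c) for the rule (2.2), and summation over $i$ gives (a). □

For $w'=0$, condition (3.6) says that no nonzero profile belongs to an element of $R(A)$. This is the informal meaning given to noise conditions in [14]. The exact requirement for the ideal error is the same property in relative and quantitative form, for every pair of profiles.

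## 4. Analysis of specific noise functionals

### 4.1. One parameter for each singular value

Let $A$ be compact, and suppose that for some $a>0$

$$
\sigma_k\le c_A(i/k)^a\sigma_i\qquad(k\ge i\ge1). \tag{4.1}
$$

This covers both polynomial and exponential decay. For the coefficients $e_i=(e,\chi_i)$ we assume

$$
\nu^{-1}(i/k)^b|e_i|\le|e_k|\le\nu|e_i|\qquad(k\ge i\ge1), \tag{4.2}
$$

where $\nu\ge1$ and $b>1/2$. The amplitude, signs and actual decay of the noise are unknown, and the decay exponent may vary with the frequency. For an integer $K\ge2$, let

$$
(\Psi u)_i=\frac{K^a}{2c_A\sigma_i}\Big(\sum_{k=Ki}^{Ki+K-1}\sigma_k^2u_k^2\Big)^{1/2}. \tag{4.3}
$$

**Theorem 4.1 (Comparison with all spectral filters).** *Let (4.1) hold, let $b<a+\frac12$, and choose $K$ with $K^{a+1/2-b}\ge2^{b+1}c_A\nu$. For every $x^\dagger$ and every noise satisfying (4.2), the rule (2.2) with (4.3) gives*

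$$
\|x^*-x^\dagger\|\le\frac{2\nu K^{a+1/2}}{c_A}\ \inf_g\Big(\|g(A^*A)A^*y-x^\dagger\|+\|g(A^*A)A^*e\|\Big),
$$

*where $g$ ranges over all real functions on the spectrum. If $\sigma_i=i^{-a}$ and $b\ge a+\frac12$, no map $Y\to X$ satisfies such an estimate with any constant.*

*Proof.* The index sets in (4.3) are disjoint, and $\sigma_k/\sigma_i\le c_AK^{-a}$ on them. Hence Assumption 2.2 holds with $q=1/2$. Since $k\le2Ki$ in the sum, (4.2) implies

$$
\frac{K^{a+1/2-b}}{2^{b+1}c_A\nu}\,|n|\le\Psi|n|\le\frac{\nu K^{a+1/2}}{2c_A}\,|n| .
$$

The estimate follows from (3.3) and (2.1).

For the second assertion, let $e_i=i^{-a-1/2}$ and $e'_i=\max(i,N)^{-a-1/2}$. Both satisfy (4.2). A method obeying the estimate must return $0$ for the data $e$. These data also arise from the noise $e'$ and the solution with $\xi'_i=i^a(e_i-e'_i)$. For this pair, truncation at $N$ shows that the infimum is at most

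$$
\Big(\sum_{i\le N}i^{2a}N^{-2a-1}\Big)^{1/2}\le1 .
$$

The error, however, is $\|\xi'\|\ge\sqrt{\log N}-1$, which is unbounded in $N$. □

**Remark 4.2.** No single method satisfies the estimate for all $\nu$, even with a constant depending on $\nu$. To see this, replace the first entry of $e_i=i^{-b}$ by a large number $t$. The result satisfies (4.2) for some $\nu$, so the method must return $0$. Read instead as a signal plus the original noise, the same data give an error ratio of at least $t-1$.

### 4.2. Local Hanke–Raus functionals

Let $I$ be a rooted tree. Write $j(i)$ for the level of $i$, and $k\succeq i$ if $k$ is $i$ or a descendant of $i$. Fix $\rho\in(0,1)$. The numbers $\lambda_i=\rho^{j(i)}$ play the role of squared singular values. We assume that the *local noise levels*

$$
\delta_i=\Big(\sum_{k\succeq i}\lambda_k|n_k|^2\Big)^{1/2}
$$

are finite. For $l\ge0$, put

$$
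N_l(i)=\sum_{k\succeq i,\ j(k)=j(i)+l}|n_k|^2,\qquad U_l(i)=\sum_{l'\ge l}\rho^{\,l'-l}N_{l'}(i).
$$

**Definition 4.3.** The noise belongs to $\mathcal N^{\rm loc}(\nu)$ if

$$
\sum_{l'<l}N_{l'}(i)\le\nu\,U_l(i)\qquad\text{for all }i\in I,\ l\ge1. \tag{4.4}
$$

This is the discrete form of (1.1), imposed on every subtree. For a nondecreasing sequence of positive integers $m_j$, define

$$
(\Psi u)_i^2=\frac{1-\rho}{4}\sum_{k\succeq i,\ j(k)\ge j+m_j}\rho^{\,j(k)-j-m_j}\,u_k^2,\qquad j=j(i). \tag{4.5}
$$

Up to a constant, $(\Psi u)_i$ is the Hanke–Raus functional [10] for a cutoff at level $j+m_j$, restricted to the subtree of $i$.

**Lemma 4.4.** *The functional (4.5) satisfies Assumption 2.2 with $q=1/2$. If $e\in\mathcal N^{\rm loc}(\nu)$, then $D_i=0$ whenever $m=m_{j(i)}$ satisfies*

$$
4(1+\nu)\,\theta^m\le1-\rho,\qquad\theta:=\frac{\nu+\rho}{\nu+1}<1. \tag{4.6}
$$

*Proof.* Properties A1 and A2 are immediate. An index $k$ has at most one ancestor on each level, and $j+m_j$ is strictly increasing. The total coefficient of $u_k^2$ in $\|\Psi u\|^2$ is therefore at most $\frac{1-\rho}4\sum_{l\ge0}\rho^l=\frac14$.

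Fix $i$ and put $W_l=\sum_{l'<l}N_{l'}+U_l$. From $U_l=N_l+\rho U_{l+1}$ and (4.4),

$$
W_{l+1}-W_l=(1-\rho)U_{l+1}\ge\frac{1-\rho}{1+\nu}W_{l+1}.
$$

Thus $W_l\le\theta W_{l+1}$, and

$$
|n_i|^2\le W_0\le\theta^mW_m\le(1+\nu)\theta^mU_m\le\frac{1-\rho}4U_m=(\Psi|n|)_i^2. \qquad\square
$$

**Theorem 4.5 (Local oracle inequality).** *Use (4.5) with a constant $m_j=m$ satisfying (4.6). For every $x^\dagger$, every $e\in\mathcal N^{\rm loc}(\nu)$ and every $i_0\in I$,*

$$
\sum_{i\succeq i_0}|\xi_i^*-\xi_i|^2\le4\rho^{-m}\sum_{i\succeq i_0}\min\Big(|\xi_i|^2,\frac{\delta_i^2}{\lambda_i}\Big). \tag{4.7}
$$

*Proof.* By Lemma 4.4, $D=0$. Moreover, $(2\Psi|n|)_i^2\le\rho^{-m}\delta_i^2/\lambda_i$. On the subtree $S=\{i\succeq i_0\}$, the values of $\Psi u$ depend only on the restriction of $u$ to $S$. Hence $\|\mathbf 1_S\Psi^lf\|\le2^{-l}\|\mathbf 1_Sf\|$, and (3.1) gives the claim. □

Up to the constant, (4.7) is the bound obtained by soft thresholding when all the local noise levels $\delta_i$ are known.

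## 5. Case studies

Below, the positive constants $c$ and $C$ do not depend on the solution or on the size of the noise.

### 5.1. The classical noise condition

The simplest tree is a chain. Let $\|A\|\le1$, $I=\mathbb N_0$, and

$$
B_jy=A^\dagger F\big((\rho^{j+1},\rho^j]\big)y,
$$

where $F$ is the spectral measure of $AA^*$. The spaces $H_j$ are the corresponding spectral subspaces of $A^*A$, and $T$ is unitary.

**Corollary 5.1.** *Let $e$ satisfy (1.1) and $\|e\|\le\delta$. If $x^\dagger=(A^*A)^\mu x_0$ for any $\mu>0$, the rule of Theorem 4.5 satisfies*

$$
\|x^*-x^\dagger\|\le C\|x_0\|^{\frac1{2\mu+1}}\delta^{\frac{2\mu}{2\mu+1}}.
$$

*Proof.* Condition (1.1) at $t=\rho^l$ gives $\sum_{j<l}|n_j|^2\le\nu\sum_{j\ge l}\rho^{j-l}|n_j|^2$, which implies (4.4) at every node. Also $\delta_j^2\le\delta^2/\rho$. For every $l\ge0$, (4.7) yields

$$
\|x^*-x^\dagger\|^2\le C\Big(\delta^2\sum_{j<l}\rho^{-j}+\rho^{2\mu l}\|x_0\|^2\Big).
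$$

Minimize over $l$. □

Thus the loss in the exponent and the decay condition of [14] are both absent for this rule. Branching trees give more.

### 5.2. Spatially inhomogeneous solutions

Let $X=Y=L^2(\mathbb T^d)$, and let $A$ be an isomorphism from $L^2$ onto $H^a$, $a>0$. Take a periodized, compactly supported orthonormal wavelet basis of regularity greater than $a$. Let $I$ be the tree of dyadic cubes $Q$, of side $2^{-j(Q)}$. Denote by $y_Q$ the vector of wavelet coefficients of $y$ belonging to $Q$, including the mean value at the root.

By the wavelet characterization of $H^a$ [23], the maps $B_Qy=2^{aj(Q)}y_Q$ form a coordinate system. This is the vaguelette–wavelet decomposition of [1]. With $\rho=4^{-a}$, we have

$$
\delta_Q^2=\sum_{Q'\subset Q}|e_{Q'}|^2 .
$$

Fix $1\le p<2<r\le\infty$ and $s>d/p-d/2$. Define $s'>0$, $a'$ and $\vartheta\in(0,1)$ by

$$
s'=s+\frac d2-\frac dp,\qquad a'=a-\frac d2+\frac dr,\qquad\frac12=\frac{1-\vartheta}p+\frac\vartheta r .
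$$

For the next theorem, assume that the wavelet regularity exceeds $s+a$ and that $A$ maps $B^s_{p,\infty}$ isomorphically onto $B^{s+a}_{p,\infty}$. An example is the Bessel potential of order $a$. The wavelet characterization of Besov spaces [23] then gives

$$
\|x^\dagger\|_{B^s_{p,\infty}}\asymp\sup_j\,2^{js'}\Big(\sum_{j(Q)=j}|\xi_Q|^p\Big)^{1/p}. \tag{5.1}
$$

For $0<\delta\le M$ and $\nu\ge1$, let $\mathcal P(M,\delta)$ be the set of pairs $(x^\dagger,e)$ with

$$
\|x^\dagger\|_{B^s_{p,\infty}}\le M,\qquad\|e\|_{L^r}\le\delta,\qquad e\in\mathcal N^{\rm loc}(\nu).
$$

We exclude the critical case $s/(s+a)=\vartheta$ and put

$$
\gamma=\begin{cases}s/(s+a)&\text{if }s/(s+a)>\vartheta,\\ s'/(s'+a')&\text{if }s/(s+a)<\vartheta,\end{cases}\qquad\qquad\gamma_0=\frac{s'}{s'+a}.
$$

The identity

$$
(1-\vartheta)s'-\vartheta a'=(1-\vartheta)s-\vartheta a \tag{5.2}
$$

shows that $a'>0$ in the second case. In both cases $\gamma_0<\gamma$.

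**Theorem 5.2.** *Under these assumptions, the following statements hold.*

*(i) The rule of Theorem 4.5, which uses none of $\delta,M,s,p,r$, satisfies $\|x^*-x^\dagger\|\le CM^{1-\gamma}\delta^\gamma$ on $\mathcal P(M,\delta)$.*

*(ii) Every method, even one that uses all these quantities, has an error of at least $cM^{1-\gamma}\delta^\gamma$ for some pair in $\mathcal P(M,\delta)$.*

*(iii) Let $R_\alpha=g_\alpha(A^*A)A^*$ and $r_\alpha(\lambda)=1-\lambda g_\alpha(\lambda)$. Suppose that*

$$
\sqrt\lambda\,|g_\alpha(\lambda)|\le C_0\alpha^{-1/2},\qquad|r_\alpha(\lambda)|\le C_0\min\big(1,\sqrt{\alpha/\lambda}\big),
$$

*as for Tikhonov regularization, Landweber iteration and spectral cutoff. Then some pair in $\mathcal P(M,\delta)$ satisfies*

$$
\inf_\alpha\|R_\alpha y_\delta-x^\dagger\|\ge cM^{1-\gamma_0}\delta^{\gamma_0}.
$$

*Proof.* (i) The wavelets of all cubes $Q'\subset Q$ are supported in a fixed dilate $Q^*$ of $Q$. By the inequalities of Bessel and Hölder,

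$$
\delta_Q\le\|e\|_{L^2(Q^*)}\le C2^{-j(Q)d(1/2-1/r)}\|e\|_{L^r(Q^*)}.
$$

On each level the sets $Q^*$ have bounded overlap. Thus $(2^{aj}\delta_Q)_{j(Q)=j}$ has $\ell^r$-norm at most $C\delta2^{ja'}$. Its $\ell^2$-norm is at most $\delta2^{ja}$.

Let $E_j$ be the $\ell^2$-norm of $\min(|\xi_Q|,2^{aj}\delta_Q)$ over level $j$. From (5.1) and Hölder's inequality,

$$
E_j\le C\min\Big\{\delta2^{ja},\ \ (M2^{-js'})^{1-\vartheta}(\delta2^{ja'})^\vartheta,\ \ M2^{-js'}\Big\}.
$$

If $s/(s+a)>\vartheta$, the middle term decreases geometrically by (5.2). Choose $J\ge0$ with $2^J\asymp(M/\delta)^{1/(s+a)}$. Use the first term for $j\le J$ and the middle term for $j>J$.

Otherwise the middle term increases geometrically. Choose $2^J\asymp(M/\delta)^{1/(s'+a')}$. Use the middle term for $j\le J$ and the last term for $j>J$.

In both cases $(\sum_jE_j^2)^{1/2}\le CM^{1-\gamma}\delta^\gamma$, and (4.7) proves the assertion.

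(ii) Select one wavelet $\phi_Q$ for each cube. For a union $V$ of cubes of level $J$, set

$$
e=\sum_{j\ge J}e^{(j)},\qquad e^{(j)}=c_1\delta|V|^{-1/r}\,2^{-a(j-J)/2}\,2^{-jd/2}\sum_{Q\subset V,\ j(Q)=j}\phi_Q . \tag{5.3}
$$

The last sum is bounded by $C2^{jd/2}$ and is supported in a set of measure at most $C|V|$. For small $c_1$, both $e$ and $e-2e^{(J)}$ therefore have $L^r$-norm at most $\delta$.

For either noise and any cube, the numbers $N_l$ grow by the factor $2^a$ per level from their first nonzero value on. Thus

$$
\sum_{l'<l}N_{l'}\le\frac{N_l}{2^a-1}\le U_l,
$$

and both noises belong to $\mathcal N^{\rm loc}(\nu)$.

The data $e-e^{(J)}$ arise from each of the solutions $\pm A^{-1}e^{(J)}$, together with one of these two noises. Moreover,

$$
\|A^{-1}e^{(J)}\|\asymp c_1\delta2^{aJ}|V|^{1/2-1/r},\qquad
\|A^{-1}e^{(J)}\|_{B^s_{p,\infty}}\asymp c_1\delta2^{(s+a)J}|V|^{1/p-1/r}.
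$$

Take $J$ as in (i), with $V=\mathbb T^d$ in the first case and $V$ a single cube in the second. For small $c_1$, the Besov norm is at most $M$. The distance between the two solutions is at least $cM^{1-\gamma}\delta^\gamma$.

(iii) Take (5.3) with $V=\mathbb T^d$ and $2^J\asymp(M/\delta)^{1/(s'+a)}$. Define $x^\dagger$ by $Ax^\dagger=\|e\|\phi_Q$ for one cube of level $J+k$, with $k$ to be fixed. Then $\|y_\delta\|\le2\|e\|$ and $\|x^\dagger\|\asymp2^{a(J+k)}\|e\|$.

There is a $C_1$, independent of $k$, such that $\sqrt\alpha\ge C_12^{-a(J+k)}$ implies $\|R_\alpha y_\delta\|\le\|x^\dagger\|/2$. For these $\alpha$, the error is at least $c2^{aJ}\|e\|$.

For all other $\alpha$, split $e$ at level $J+k$ to obtain

$$
\|r_\alpha(AA^*)e\|\le C_0\sqrt\alpha\,\Big\|A^{-1}\sum_{j\le J+k}e^{(j)}\Big\|+C_0\Big\|\sum_{j>J+k}e^{(j)}\Big\|\le C2^{-ak/2}\|e\| .
$$

Fix $k$ so that this is at most $\|e\|/4$. Then

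$$
(R_\alpha y_\delta-x^\dagger,A^*e)=\|e\|^2-\big(y_\delta,r_\alpha(AA^*)e\big)\ge\tfrac12\|e\|^2 .
$$

Since $e$ contains only levels $j\ge J$ and $A:L^2\to H^a$ is bounded, $\|A^*e\|\le C2^{-aJ}\|e\|$. The error is again at least $c2^{aJ}\|e\|$.

Finally, $\|e\|\asymp c_1\delta$, and the Besov norm of $x^\dagger$ is of order $2^{(s'+a)(J+k)}\|e\|$. It is at most $M$ for small $c_1$, while $2^{aJ}\delta\asymp M^{1-\gamma_0}\delta^{\gamma_0}$. □

For example, let $d=1$, $a=\frac12$, $r=\infty$ and $s=p=1$. This class contains the functions of bounded variation. The rule converges like $\delta^{2/3}$, whereas the three classical methods cannot guarantee more than $\delta^{1/2}$ with any parameter choice.

### 5.3. Unknown constants and random noise

The defect term gives a version that needs no bound on $\nu$. It also covers Gaussian noise, for which (4.4) may fail on infinitely many cubes. Keep the wavelet coordinates of Section 5.2 and use (4.5) with

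$$
m_j=\lceil\log^2(j+2)\rceil . \tag{5.4}
$$

**Theorem 5.3.** *Let $A:L^2\to H^a$ be an isomorphism, and assume one of the following.*

*(i) The noise is deterministic and belongs to $\mathcal N^{\rm loc}(\nu)$ for some $\nu$.*

*(ii) The noise is a centered Gaussian element of $L^2$. The correlation matrix of its nondegenerate wavelet coefficients has operator norm at most $\Lambda$. For some $\nu$ and some $b<a+d/2$, the numbers $\varsigma_Q=(\mathbb E|e_Q|^2)^{1/2}$ satisfy*

$$
\varsigma_{Q'}\ge\nu^{-1}2^{-b(j(Q')-j(Q))}\varsigma_Q\qquad(Q'\subset Q).
$$

*Then, for every $x^\dagger$, the rule with (5.4) satisfies*

$$
\mathbb E\|x^*-x^\dagger\|^2\le C\sum_Q\min\Big(|\xi_Q|^2,\ 4^{a(j(Q)+m_{j(Q)})}\,\mathbb E\delta_Q^2\Big)+C\,\mathbb E\|e\|^2 .
$$

*The constant may depend on $\nu,b,\Lambda$, but the rule does not.*

*Proof.* Write $j=j(Q)$. We have $(2\Psi|n|)_Q^2\le4^{a(j+m_j)}\delta_Q^2$. By (3.2), it suffices to show that $\mathbb E\|D\|^2\le C\,\mathbb E\|e\|^2$.

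In case (i), Lemma 4.4 gives $D_Q=0$ for $j\ge j_0(\nu)$. Hence $\|D\|\le2^{aj_0}\|e\|$.

In case (ii), we may assume $\varsigma_Q>0$. The cube $Q$ has $N=2^{dm_j}$ descendants $Q'$ on level $j+m_j$. In each, select a coefficient with variance at least $2^{-d}\varsigma_{Q'}^2$, and let $\zeta_{Q'}$ be this coefficient normalized to variance one.

For independent standard normal variables $G_k$ and $\mu_k\ge0$, [18, Lemma 1] states that

$$
\mathbb P\Big(\sum_k\mu_k(G_k^2-1)\le-2\Big(t\sum_k\mu_k^2\Big)^{1/2}\Big)\le \exp(-t).
$$

Apply this to the eigenvalues of the covariance matrix of $(\zeta_{Q'})$. They satisfy $\sum\mu_k=N$ and $\sum\mu_k^2\le\Lambda N$. Therefore $\sum\zeta_{Q'}^2\ge N/2$ outside an event of probability at most $\exp(-N/(16\Lambda))$. In that case

$$
(\Psi|n|)_Q\ge t_j2^{aj}\varsigma_Q,\qquad t_j=c\,2^{(a+d/2-b)m_j}.
$$

If $|e_Q|>t_j\varsigma_Q$, then one of the at most $2^d$ entries of $e_Q$ exceeds $t_j$ times its standard deviation in modulus. Consequently,

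$$
\mathbb P(D_Q>0)\le\pi_j:=\exp\big(-2^{dm_j}/(16\Lambda)\big)+2^{d+1}\exp(-t_j^2/2).
$$

Since $D_Q\le2^{aj}|e_Q|$ and $\mathbb E|e_Q|^4\le3\varsigma_Q^4$, the Cauchy–Schwarz inequality gives

$$
\mathbb ED_Q^2\le4^{aj}(3\pi_j)^{1/2}\varsigma_Q^2 .
$$

By (5.4), both $2^{dm_j}$ and $t_j$ grow faster than every power of $j$. Hence $\sup_j4^{aj}\pi_j^{1/2}<\infty$, and summation over $Q$ completes the proof. □

The extra factor $4^{am_j}$ is $O(2^{\epsilon j})$ for every $\epsilon>0$. The proof of Theorem 5.2(i) therefore shows that this version attains every exponent below $\gamma$ on $\mathcal P(M,\delta)$ without knowledge of $\nu$.

## 6. Discussion

Minimization-based rules need a functional that also bounds the approximation error. This is where the decay conditions of [14] enter. The rule (2.2) never estimates that error. A signal component left in the residual does perturb the other thresholds, but A3 makes these perturbations sum to a geometric series. For this reason the solution can be arbitrary, and the number of parameters does not affect the constant.

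The rule also provides an error estimator for any other family of reconstructions $x_\alpha$, linear or not. The computable quantity $\|x_\alpha-x^*\|$ differs from $\|x_\alpha-x^\dagger\|$ by at most $\|x^*-x^\dagger\|$, uniformly in $\alpha$.

If only finitely many levels are available, one can truncate the sums in (4.5) and put $\beta_i=1$ on the last $m$ levels. The limit of (3.4) is then found in one sweep from fine to coarse levels. The proof of Theorem 3.1 applies to the available coefficients, with $f_i=|\xi_i|$ on the last $m$ levels and with the defect of the truncated functional elsewhere.

The results have limits. They require a computable coordinate system, and the oracle ranges over filters that are diagonal in it. Conditions (4.2) and, on a branching tree, (4.4) restrict the noise more finely than (1.1). Bounds without any loss use a known constant in the noise condition, which by Remark 4.2 cannot be avoided in Theorem 4.1. For the noise classes of Theorem 3.4, however, the form of our condition is no restriction: whenever any method attains the coefficientwise ideal bound, a rule of the form (2.2) does so too.
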